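# A SHORT PROOF OF THE OPTIMAL RATE OF ADAM UNDER HEAVY-TAILED NOISE

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) showed that unclipped Adam-mini, and hence Adam, AdamW and Adam-Norm, converges at the optimal rate $O(T^{-(p-1)/(3p-2)})$ when the gradient noise has only a $p$th moment. That proof splits every stochastic gradient into a core and a tail, and it is carried out a second time to handle bias correction. We give one short proof of both versions, with no truncation. It normalizes the momentum noise by the denominator that Adam would compute from the noise alone. A telescoping argument bounds this ratio, and a deterministic inequality transfers the bound to the true denominator. We recover the original theorems with the same assumptions, tuning and numerical constants. Their dimension-dependent burn-in condition turns out to be unnecessary.

## 1 Introduction

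Adam (Kingma & Ba, 2015) and AdamW (Loshchilov & Hutter, 2019) divide a moving average of gradients by the root of a moving average of squared gradients. In the heavy-tailed model of Zhang et al. (2020), the noise has a bounded $p$th moment for some $p\in(1,2]$, so the squared gradients may have infinite mean. The optimal rate in this model is $T^{-(p-1)/(3p-2)}$ (Zhang et al., 2020; Liu & Zhou, 2025), and Yu et al. (2026) asked whether AdamW attains it.

Anonymous (2026) proved that it does under Euclidean smoothness and noise bounds, through a theorem for the blockwise method Adam-mini (Zhang et al., 2025). Kim & Fan (2026) obtained the same exponent in a coordinatewise model, using a separate stabilizer for each coordinate. Both proofs cut the noise at a threshold, and both compare large noise values with the current gradient. The resulting pieces and their interactions must then be followed through the moment recursions.

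**Question.** *Can the optimal rate of Adam be proved without splitting the noise?*

We show that it can. Table 1 compares the three proofs, and our contributions are the following.

- We bound the self-normalized momentum noise by telescoping a single potential (Lemma A.3). The argument does not involve the objective.
- We prove a pathwise inequality that replaces Adam's denominator by its noise-only counterpart (Lemma A.4).
- We deduce the main upper bounds of Anonymous (2026, Theorems 1 and 3) from one computation. It covers every partition, mini-batching, bias correction and weight decay, and it needs no relation between the horizon and the dimension.

## 2 Problem Setting and Adam-mini Framework

**Notation.** The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A partition $\mathcal P$ divides the $d$ coordinates into blocks of sizes $d_1,\dots,d_J$, the smallest being $d_{\min}$. Block $j$ of a vector $a$ is $a^{(j)}$. The initial point $x_1$ is fixed, and $\mathbb E_{t-1}$ conditions on the history $\mathcal F_{t-1}$ before step $t$.

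**Assumption 1 (Lower-bounded objective).** *$F:\mathbb R^d\to\mathbb R$ is differentiable, and $F(x_1)-\inf F\le\Delta$ with $\Delta>0$.*

**Assumption 2 (Smoothness).** *$\nabla F$ is $L$-Lipschitz with $L>0$.*

**Assumption 3 (Heavy-tailed oracle).** *Given $\mathcal F_{t-1}$, the samples $g_t^1,\dots,g_t^B$ are independent with mean $\nabla F(x_t)$. They satisfy $\mathbb E_{t-1}\|g_t^b-\nabla F(x_t)\|^p\le\sigma^p$, where $p\in(1,2]$ and $\sigma>0$.*

### 2.1 Adam-mini

Let $g_t=B^{-1}\sum_b g_t^b$. Starting from $m_0=0$ and $v_0=0$, the method computes

$$
\begin{gathered}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t^{(j)}=\beta_2v_{t-1}^{(j)}+(1-\beta_2)\|g_t^{(j)}\|^2/d_j,\\
x_{t+1}^{(j)}=(1-\eta\lambda)x_t^{(j)}-\eta\,\widehat m_t^{(j)}\Big/\Big(\sqrt{\widehat v_t^{(j)}}+\epsilon\Big).
\end{gathered}
$$

**Algorithm 1** takes $\widehat m_t=m_t$ and $\widehat v_t=v_t$. **Algorithm 2** applies bias correction, so $\widehat m_t=m_t/(1-\beta_1^t)$ and $\widehat v_t=v_t/(1-\beta_2^t)$.

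### 2.2 Natural Block Geometry

Following Xie et al. (2025) and Anonymous (2026), the stationarity measure is

$$
\mathsf S_{\mathcal P}(h):=\frac1{\sqrt d}\sum_{j=1}^J\sqrt{d_j}\,\|h^{(j)}\|.
$$

With singleton blocks the method is Adam(W) and $\mathsf S_{\mathcal P}(h)=\|h\|_1/\sqrt d$. With one block it is Adam-Norm and $\mathsf S_{\mathcal P}(h)=\|h\|$.

## 3 Upper Bounds

Both theorems are proved in Appendix A. Put $\sigma_B:=2^{1/p}\sigma B^{-(p-1)/p}$. The tuning of Anonymous (2026) is

$$
\delta:=1-\beta_2=\Big(\frac{\Delta L}{\sigma_B^2T}\Big)^{\frac p{3p-2}},\quad \beta_2^2\le\beta_1\le\beta_2,\quad \eta=\sqrt{\frac{\Delta}{LdT}},\quad \epsilon=\frac{c\,\sigma_B\,\delta^{\frac12-\frac1p}}{\sqrt d},\tag{1}
$$

with $c=4$ for Algorithm 1 and $c=8$ for Algorithm 2. The target rate is

$$
\mathcal E_T:=\sigma_B\,\delta^{1-\frac1p}=2^{\frac1{3p-2}}\,\frac{(\Delta L)^{\frac{p-1}{3p-2}}\,\sigma^{\frac p{3p-2}}}{(BT)^{\frac{p-1}{3p-2}}}.
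$$

By Eq. (1), it satisfies

$$
\sqrt{\Delta L/T}=\sqrt\delta\,\mathcal E_T.\tag{2}
$$

### 3.1 Convergence of Algorithm 1

**Theorem 1.** *Under Assumptions 1 to 3, let Algorithm 1 use $\lambda=0$ and the tuning in Eq. (1). If $\delta<1$, then*

$$
\frac1T\sum_{t=1}^T\mathbb E\,\mathsf S_{\mathcal P}(\nabla F(x_t))\le42\sqrt{\frac{\Delta L}T}+25\,\mathcal E_T.
$$

Theorem 1 of Anonymous (2026) gives this bound under the stronger hypothesis $\delta\sqrt{d/d_{\min}}\le1/8$.

**Remark 1 (Proof idea).** The momentum noise $N_t$ may have infinite variance. A large noise sample usually enlarges the denominator $D_t$ too, which keeps $|N_t|^2/D_t$ under control. This can fail when the sample cancels the true gradient, and for this reason the earlier proofs compare the two. We use instead the denominator $Q_t$ built from the noise alone, which every large sample enlarges. Passing from $D_t$ to $Q_t$ costs something only in blocks where the gradient is smaller than the tracking error. In those blocks, the bounded update limits the cost.

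**Remark 2 (No geometric burn-in).** The truncated variance in Anonymous (2026, Lemma C.3) contains $\|\nabla F(x_t)\|$. Converting this norm to $\mathsf S_{\mathcal P}$ produces the factor $\sqrt{d/d_{\min}}$. Our noise estimate contains no gradient, so the factor does not arise. The remaining condition $\delta<1$ says only that $\beta_2>0$.

### 3.2 Convergence of Algorithm 2

**Theorem 2.** *Under Assumptions 1 to 3, let Algorithm 2 use the tuning in Eq. (1) with $\delta<1$, and let*

$$
0\le\lambda\le\frac{\sqrt\delta}{8(R_1+\sqrt2\,\eta T)},\qquad R_1:=\max_j\frac{\|x_1^{(j)}\|}{\sqrt{d_j}}.\tag{3}
$$

*Then, with $\Theta_T:=1+(1+\log T)/(T\delta)$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\,\mathsf S_{\mathcal P}(\nabla F(x_t))\le68\,\Theta_T\sqrt{\frac{\Delta L}T}+35\sqrt{\Theta_T}\,\mathcal E_T.\tag{4}
$$

*In particular, the left side is at most*

$$
100\Big\{(1+\mathfrak r_T)\sqrt{\frac{\Delta L}T}+\sqrt{1+\mathfrak r_T}\,\mathcal E_T\Big\},\qquad \mathfrak r_T:=\big(2+\log\min\{T,\delta^{-1}\}\big)\Big[\frac1{T\delta}+\sqrt{\frac\delta T}\Big].\tag{5}
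$$

Eq. (5) is the conclusion of Theorem 3 of Anonymous (2026), again without the geometric hypothesis. For fixed problem parameters, $T\delta$ grows like $T^{2(p-1)/(3p-2)}$. Hence $\Theta_T\to1$ and $\mathfrak r_T\to0$.

**Corollary 3 (Complexity).** *Let $0<\varepsilon\le\sigma_B$ and*

$$
T=\Big\lceil200^{\frac{3p-2}{p-1}}\,\frac{\Delta L}{\varepsilon^2}\Big(\frac{\sigma_B}\varepsilon\Big)^{\frac p{p-1}}\Big\rceil.
$$

*In the setting of Theorem 1, an independently and uniformly selected iterate $\widehat x$ satisfies $\mathbb E\,\mathsf S_{\mathcal P}(\nabla F(\widehat x))\le\varepsilon$. The same holds in the setting of Theorem 2 if $1+\log T\le200^2\Delta L/\varepsilon^2$.*

For $B=1$, this matches the order of the lower bound in Anonymous (2026, Theorem 5) wherever that bound applies. The lower bound is a separate result, which we neither use nor reprove.

**Table 1:** Proofs of the rate $T^{-(p-1)/(3p-2)}$ for unclipped Adam.

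| Work | Model and stabilizer | Bias correction and weight decay | Treatment of heavy tails |
|---|---|---|---|
| Anonymous (2026) | Euclidean, shared $\epsilon$ | Second proof | Core and tail buffers, truncation bias, double sum over outlier times |
| Kim & Fan (2026) | Coordinatewise, separate $\epsilon_i$ | Not in the upper bound | Threshold split, recentering, cross-term bounds |
| This paper | Euclidean, shared $\epsilon$ | Same proof | One telescoping sum |

## 4 Related Work

**Adam under heavy-tailed noise.** Our outer scheme comes from the finite-variance analysis of Li et al. (2025): polarize the descent term, absorb the gradient drift, and apply Cauchy–Schwarz against the average denominator.

From Anonymous (2026) we take the tuning and several elementary estimates, all proved again below. These are the weight comparison and update bounds in Lemma A.2, the signal and noise decomposition of the denominator, and Lemma A.3(b). That work uses the noise-only second moment to bound the denominator from above, whereas we also use it as a normalizer. Kim & Fan (2026) single out the ratio $|N_t|^2/D_t$ as the key quantity and estimate it by truncation.

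Other analyses concern different regimes. Liu (2026) and Pang (2026) study relaxed stationarity criteria. Jin et al. (2026) find the sharp rates for fixed $\beta_1$ and $\beta_2=1-1/T$, which are slower when $p<2$.

**Martingale inequalities.** Dividing a squared martingale by a nondecreasing process, and telescoping up to a martingale transform, is a known route to Davis-type inequalities (Burkholder, 2002; Beiglböck & Siorpaes, 2015). Interpolating between quadratic and linear bounds on a remainder is also standard for moments of order $p\le2$. Lemma A.3(a) combines these two devices.

## 5 Conclusion

The optimal heavy-tailed rate of Adam-mini follows from the finite-variance scheme together with a self-normalized noise bound and a pathwise change of denominator. Bias correction enters only through one scalar weight, and no dimension-dependent burn-in is needed. As in the original theorems, the hyperparameters depend on the horizon and on the problem constants.

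## A Proofs of the Upper Bounds

Sections A.1 to A.6 apply to either algorithm, with any $c\ge4$ in Eq. (1) and any $\lambda$ satisfying Eq. (3). Write $\nabla_t:=\nabla F(x_t)$ and $\xi_t:=g_t-\nabla_t$, and set

$$
s:=\sqrt\delta<1,\qquad \nu:=\mathcal E_T/\sqrt d,\qquad G:=s\nu.
$$

Eqs. (1) and (2) become

$$
L\eta=\frac{\Delta}{\eta dT}=G,\qquad \epsilon=\frac{c\nu}s\ge\frac{4\nu}s.\tag{6}
$$

**Block notation.** For $a,b\in\mathbb R^d$, let $a\cdot b$ be the function $j\mapsto\langle a^{(j)},b^{(j)}\rangle/d_j$, and let $|a|:=(a\cdot a)^{1/2}$. Operations and inequalities involving functions of $j$ are read block by block. Define

$$
\operatorname{avg}f:=\sum_j\frac{d_j}df(j),\qquad \|f\|_\circ:=(\operatorname{avg}|f|^2)^{1/2}.
$$

For vectors, this gives

$$
\operatorname{avg}(a\cdot b)=\langle a,b\rangle/d,\qquad \|a\|_\circ=\|a\|/\sqrt d,\qquad \operatorname{avg}|a|=\mathsf S_{\mathcal P}(a)/\sqrt d.
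$$

For a random sequence $(f_t)$, put

$$
\mathbb A[f]:=\frac1T\sum_{t=1}^T\mathbb E\operatorname{avg}f_t,\qquad \|f\|_{\mathbb A}:=\mathbb A[|f|^2]^{1/2}.
$$

Both $\operatorname{avg}$ and $\mathbb A$ are expectations under probability measures. The left side of each theorem equals $\sqrt d\,H$, where $H:=\mathbb A[|\nabla|]$.

### A.1 Mini-Batch Moment Bound

The following classical inequality is the only result we quote beyond textbook facts.

**Lemma A.1 (von Bahr–Esseen).** *If $X_1,\dots,X_n$ are martingale differences in $\mathbb R^d$ with finite $p$th moments and $1\le p\le2$, then $\mathbb E\|\sum_kX_k\|^p\le2\sum_k\mathbb E\|X_k\|^p$.*

*Proof.* The case $d=1$ is Theorem 2 of von Bahr & Esseen (1965). Apply it to $\langle X_k,y\rangle$ and average over unit vectors $y$. The average of $|\langle a,y\rangle|^p$ is a fixed positive multiple of $\|a\|^p$. □

Apply the lemma to $\mathbb I_E\,(g_t^b-\nabla_t)/B$, $b=1,\dots,B$, for an arbitrary $E\in\mathcal F_{t-1}$. This yields $\mathbb E_{t-1}\|\xi_t\|^p\le\sigma_B^p$. In block notation,

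$$
\mathbb E_{t-1}\xi_t=0,\qquad \mathbb E_{t-1}\|\xi_t\|_\circ^p\le\nu^p\delta^{1-p}.\tag{7}
$$

### A.2 Weights and Bounds on the Updates

For a fixed $t$, write

$$
\widehat m_t=\sum_{k=1}^t\alpha_kg_k,\qquad \widehat v_t=\sum_{k=1}^t\gamma_k|g_k|^2,
$$

suppressing the dependence of the weights on $t$. For Algorithm 1, $\alpha_k=(1-\beta_1)\beta_1^{t-k}$ and $\gamma_k=\delta\beta_2^{t-k}$. Algorithm 2 divides these by $1-\beta_1^t$ and $1-\beta_2^t$, respectively. In both cases each family of weights sums to at most one, and

$$
\gamma_k=\theta_t\,\delta\,\beta_2^{t-k},\qquad \theta_t:=\begin{cases}1&\text{for Algorithm 1,}\\(1-\beta_2^t)^{-1}&\text{for Algorithm 2.}\end{cases}
$$

Let $D_t:=\epsilon+\sqrt{\widehat v_t}$, $u_t:=\widehat m_t/D_t$ and $z_t:=u_t+\lambda x_t$, so that $x_{t+1}=x_t-\eta z_t$. Put $\omega:=\lambda(R_1+\sqrt2\eta T)$. By Eq. (3), $\omega\le s/8$.

**Lemma A.2 (Weights and updates).** *For $1\le k,n\le t\le T$,*

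$$
\alpha_k\le2\gamma_k\le2\theta_t\delta,\qquad \sum_{i>t-n}\alpha_i\ge1-\beta_2^n,\qquad \sum_{i>t-n}\gamma_i\ge1-\beta_2^n.\tag{8}
$$

*Moreover, $|u_t|\le\sqrt2$, $\lambda|x_t|\le\omega$ and $|z_t|\le1.54$.*

*Proof.* The first claim follows from $1-\beta_1\le1-\beta_2^2\le2\delta$ and $\beta_1\le\beta_2$. The two sums equal $1-\beta_1^n$ and $1-\beta_2^n$ for Algorithm 1, and bias correction only increases them.

By Cauchy–Schwarz, $|\widehat m_t|^2\le\sum_k\alpha_k|g_k|^2\le2\widehat v_t$, so $|u_t|\le\sqrt2$. Since $0\le\eta\lambda\le1$, we get $|x_{t+1}|\le|x_t|+\sqrt2\eta$, and hence $\lambda|x_t|\le\omega$. Finally, $|z_t|\le\sqrt2+1/8\le1.54$. □

In particular, $x_t$, $\nabla_t$ and $F(x_t)$ are bounded random variables.

### A.3 Controlling the Noise

Define the momentum and denominator generated by the noise alone:

$$
N_t:=\sum_{k=1}^t\alpha_k\xi_k,\qquad Q_t:=\epsilon+\Big(\sum_{k=1}^t\gamma_k|\xi_k|^2\Big)^{1/2}.
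$$

**Lemma A.3 (Self-normalized noise).** *For every $t\le T$,*

$$
\text{(a)}\quad\mathbb E\operatorname{avg}\frac{|N_t|^2}{Q_t}\le3\theta_tG,\qquad\qquad\text{(b)}\quad\mathbb E\operatorname{avg}Q_t\le\epsilon+\frac{2\nu}s.
$$

*Proof.* Fix $t$ and write $\theta=\theta_t\ge1$.

(a) Let $X_k:=\alpha_k\xi_k$, and for $0\le k\le t$ form the partial sums

$$
M_k:=\sum_{i\le k}X_i,\qquad q_k:=\epsilon+\Big(\sum_{i\le k}\gamma_i|\xi_i|^2\Big)^{1/2}.
$$

Then $M_t=N_t$, $q_t=Q_t$ and $q_k\ge q_{k-1}\ge\epsilon$. By Eq. (8), $|X_k|\le2\gamma_k|\xi_k|\le2s\sqrt\theta\,q_k$. Consider the increment of $|M_k|^2/q_k$ with its linear part removed:

$$
\Lambda_k:=\frac{|M_k|^2}{q_k}-\frac{|M_{k-1}|^2}{q_{k-1}}-\frac{2M_{k-1}\cdot X_k}{q_{k-1}}.
$$

Replacing $q_k$ by $q_{k-1}$ in the first term gives $\Lambda_k\le|X_k|^2/\epsilon$. Replacing instead $q_{k-1}$ by $q_k$ in the second term gives

$$
\Lambda_k\le\frac{|X_k|^2}{q_k}+2M_{k-1}\cdot X_k\Big(\frac1{q_k}-\frac1{q_{k-1}}\Big)\le\Big(2s\sqrt\theta+\frac{2|M_{k-1}|}\epsilon\Big)|X_k|.
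$$

Put $K_k:=2s\sqrt\theta+2\|M_{k-1}\|_\circ/\epsilon$, which is $\mathcal F_{k-1}$-measurable. Average both bounds over the blocks, using Cauchy–Schwarz for the second. Their geometric mean with weights $p-1$ and $2-p$ then gives

$$
\operatorname{avg}\Lambda_k\le\min\Big\{\frac{\|X_k\|_\circ^2}\epsilon,\;K_k\|X_k\|_\circ\Big\}\le\epsilon^{1-p}K_k^{2-p}\|X_k\|_\circ^p.\tag{9}
$$

By Eqs. (7) and (8),

$$
\mathbb E_{k-1}\|X_k\|_\circ^p\le\alpha_k(2\theta)^{p-1}\nu^p.\tag{10}
$$

Lemma A.1 therefore gives $\mathbb E\|M_{k-1}\|_\circ\le2\theta^{1-1/p}\nu\le2\sqrt\theta\,\nu$. By Eq. (6), $\mathbb EK_k\le3s\sqrt\theta$.

The linear part $2M_{k-1}\cdot X_k/q_{k-1}$ is integrable by Eq. (10), and it has conditional mean zero. Sum Eq. (9) over $k$ and take expectations. Using Eq. (10), Jensen's inequality for $K_k^{2-p}$, and $\sum_k\alpha_k\le1$, we obtain

$$
\mathbb E\operatorname{avg}\frac{|N_t|^2}{Q_t}=\sum_{k=1}^t\mathbb E\operatorname{avg}\Lambda_k\le\nu\Big(\frac{2\theta\nu}\epsilon\Big)^{p-1}\big(3s\sqrt\theta\big)^{2-p}\le3\theta s\nu.
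$$

The last step holds because both bases are at most $3\theta s$ and the exponents sum to one.

(b) Since $\beta_2^{pn/2}\le\beta_2^{\lfloor n/2\rfloor}$ and $\sum_k\gamma_k\le1$,

$$
\sum_k\gamma_k^{p/2}\le2(\theta\delta)^{p/2}\sum_{n=0}^{t-1}\beta_2^n\le2(\theta\delta)^{p/2-1}\le2\delta^{p/2-1}.
$$

Jensen's inequality, subadditivity of $y\mapsto y^{p/2}$, and Eq. (7) now give

$$
\mathbb E\operatorname{avg}(Q_t-\epsilon)\le\mathbb E\Big(\sum_k\gamma_k\|\xi_k\|_\circ^2\Big)^{1/2}\le\Big(\sum_k\gamma_k^{p/2}\,\nu^p\delta^{1-p}\Big)^{1/p}\le\frac{2\nu}s.\qquad\square
$$

The rest of the proof makes no further use of Assumption 3.

### A.4 Changing the Denominator

Define

$$
e_t:=\widehat m_t-\nabla_t,\qquad r_t:=\Big(\sum_{k=1}^t\gamma_k|\nabla_k-\nabla_t|^2\Big)^{1/2},\qquad W_t:=\max\{D_t,Q_t\}.
$$

Since $g_k-\xi_k=\nabla_t+(\nabla_k-\nabla_t)$, the triangle inequality in the $\gamma$-weighted $\ell_2$ norm gives

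$$
|D_t-Q_t|\le|\nabla_t|+r_t.\tag{11}
$$

**Lemma A.4 (Alignment).** *On every sample path and in every block,*

$$
\frac{|\nabla_t|^2}{W_t}+\epsilon|u_t|^2\le2\nabla_t\cdot u_t+\frac{4|e_t|^2+2\sqrt2\,|e_t|\,r_t}{Q_t}.
$$

*Proof.* Drop the index $t$. The identity $2\nabla\cdot\widehat m=|\nabla|^2+|\widehat m|^2-|e|^2$ gives

$$
2\nabla\cdot u-D|u|^2=\frac{|\nabla|^2-|e|^2}D=\frac{|\nabla|^2-|e|^2}W-\frac{|e|^2-|\nabla|^2}D\cdot\frac{W-D}W.
$$

If $|\nabla|\ge|e|$, the subtracted product is nonpositive. If $|\nabla|<|e|$, then $|e|-|\nabla|\le|\widehat m|\le\sqrt2D$. Together with Eq. (11), this gives

$$
\frac{|e|^2-|\nabla|^2}D\le2\sqrt2\,|e|,\qquad W-D\le|e|+r.
$$

In both cases the product is at most $2\sqrt2\,|e|(|e|+r)/W$. The claim follows from $1+2\sqrt2\le4$, $W\ge Q$ and $D\ge\epsilon$. □

### A.5 Gradient Drift

The tracking error splits as $e_t=N_t+\ell_t$, where $\ell_t:=\sum_k\alpha_k\nabla_k-\nabla_t$. Put $V:=\|z\|_{\mathbb A}/s$.

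**Lemma A.5 (Drift).** *We have $\|\ell\|_{\mathbb A}\le\nu(1+V)$ and $\|r\|_{\mathbb A}\le\sqrt2\,\nu V$.*

*Proof.* Let $a_i:=G\|z_i\|_\circ$ for $i\ge1$, and $a_i:=0$ for $i\le0$. Smoothness and Eq. (6) give $\|\nabla_{i+1}-\nabla_i\|_\circ\le a_i$ for $i\ge1$. For each $n\ge1$, the shifted sequence $(a_{t-n})_{t\le T}$ has $\|\cdot\|_{\mathbb A}$-norm at most $G\|z\|_{\mathbb A}=\delta\nu V$.

With $\nabla_0:=0$, summation by parts gives

$$
\ell_t=-\sum_{n=1}^t\Big(1-\sum_{k>t-n}\alpha_k\Big)(\nabla_{t-n+1}-\nabla_{t-n}).
$$

By Eq. (8), the $n$th coefficient lies in $[0,\beta_2^n]$. Hence

$$
\|\ell_t\|_\circ\le\beta_2^t\|\nabla_1\|_\circ+\sum_{n\ge1}\beta_2^na_{t-n}.
$$

Assumptions 1 and 2 imply $\|\nabla_1\|_\circ^2\le2L\Delta/d=2TG^2$, and we have $\sum_{t\ge1}\beta_2^{2t}\le1/(2\delta)$. Thus the first term has $\|\cdot\|_{\mathbb A}$-norm at most $G/s=\nu$. The second has norm at most $\nu V$, because $\sum_{n\ge1}\beta_2^n\le1/\delta$.

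Eq. (8) also gives $\sum_{k\le t-n}\gamma_k\le\beta_2^n$. Therefore

$$
\|r_t\|_\circ^2\le\sum_k\gamma_k\Big(\sum_{n=1}^{t-k}a_{t-n}\Big)^2\le\sum_{n,n'\ge1}\beta_2^{\max\{n,n'\}}a_{t-n}a_{t-n'}.
$$

Averaging and applying Cauchy–Schwarz yields $\|r\|_{\mathbb A}^2\le(\delta\nu V)^2\sum_{n\ge1}(2n-1)\beta_2^n\le2\nu^2V^2$. □

### A.6 Descent

Let $\Theta$ be any upper bound on $T^{-1}\sum_t\theta_t$, so that $\Theta\ge1$, and put $\kappa:=4.5\sqrt\Theta$. We apply $\mathbb A$ to Lemma A.4 and estimate three of its terms.

**Inner product.** Smoothness gives $F(x_{t+1})\le F(x_t)-\eta\langle\nabla_t,z_t\rangle+\frac{L\eta^2}2\|z_t\|^2$. Sum over $t$, take expectations, and divide by $\eta dT/2$. By Eq. (6) and Lemma A.2,

$$
2\mathbb A[\nabla\cdot u]\le2\mathbb A[\nabla\cdot z]+2\omega H\le(2+\|z\|_{\mathbb A}^2)G+2\omega H\le4.4\,G+2\omega H.
$$

**Update size.** Since $|u_t|^2\ge|z_t|^2-2\omega|z_t|$ and $\omega\le s/8$,

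$$
\epsilon\|u\|_{\mathbb A}^2\ge\frac{4\nu}s\|u\|_{\mathbb A}^2\ge G(4V^2-V).
$$

**Error term.** Eq. (6) gives $\nu^2/Q_t\le\nu^2/\epsilon\le G/4$. Lemmas A.3(a) and A.5 then imply

$$
\Big\|\frac e{\sqrt Q}\Big\|_{\mathbb A}\le\sqrt{3\Theta G}+\frac{\sqrt G}2(1+V)\le\frac{\sqrt G}2(\kappa+V),\qquad \Big\|\frac r{\sqrt Q}\Big\|_{\mathbb A}\le\sqrt{\frac G2}\,V.
$$

By Cauchy–Schwarz, the last term of Lemma A.4 has average at most $G(\kappa+V)^2+G(\kappa+V)V$.

Combining the three estimates,

$$
\mathbb A\Big[\frac{|\nabla|^2}W\Big]\le2\omega H+G\big(4.4+\kappa^2+(3\kappa+1)V-2V^2\big)\le2\omega H+51\,\Theta G.
$$

The last step uses $(3\kappa+1)V-2V^2\le(3\kappa+1)^2/8$ and $4.4+4.5^2+14.5^2/8<51$.

Next, Eq. (11) gives $W_t\le Q_t+|\nabla_t|+r_t$. Since $V\le1.54/s$, Lemma A.5 gives $\|r\|_{\mathbb A}\le3\nu/s$. With Lemma A.3(b), we obtain $\mathbb A[W]\le H+(c+5)\nu/s$.

Finally, Cauchy–Schwarz gives $H^2\le\mathbb A[|\nabla|^2/W]\,\mathbb A[W]$. In terms of $Y:=H/\nu$, this is

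$$
Y^2\le\Big(51\,\Theta+\frac{2\omega}sY\Big)(sY+c+5).\tag{12}
$$

The left side of each theorem equals $Y\mathcal E_T$, and $s\mathcal E_T=\sqrt{\Delta L/T}$ by Eq. (2). It remains to solve Eq. (12).

### A.7 Proof of Theorem 1

Here $c=4$, $\omega=0$ and $\Theta=1$, so Eq. (12) reads $Y^2-51sY-459\le0$. This quadratic has exactly one positive root. Its value at $42s+25$ is $166+825s-378s^2$, which is positive for $0<s<1$. Hence $Y\le42s+25$. □

### A.8 Proof of Theorem 2

From $\beta_2^t\le e^{-t\delta}\le(1+t\delta)^{-1}$ we get $\theta_t\le1+1/(t\delta)$. We may therefore take $\Theta=\Theta_T$.

With $c=8$ and $\omega\le s/8$, Eq. (12) gives $Y^2\le(51\Theta+Y/4)(sY+13)$. Absorbing $sY^2/4\le Y^2/4$ into the left side yields

$$
Y^2\le\Big(68\,\Theta s+\frac{13}3\Big)Y+884\,\Theta.
$$

Thus $Y\le68\,\Theta s+13/3+\sqrt{884\,\Theta}\le68\,\Theta s+35\sqrt\Theta$, which proves Eq. (4).

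The inequality $\log y\le y/e$ gives $\log T\le\log\min\{T,\delta^{-1}\}+T\delta/e$. Hence $\Theta_T\le1+1/e+\mathfrak r_T\le1.4(1+\mathfrak r_T)$. Since $68\cdot1.4<100$ and $35\sqrt{1.4}<100$, Eq. (5) follows. □

### A.9 Proof of Corollary 3

The choice of $T$ gives $\mathcal E_T\le\varepsilon/200<\sigma_B$. Hence $\delta<1$, and Eq. (2) gives $\sqrt{\Delta L/T}\le\mathcal E_T$. The bound in Theorem 1 is therefore at most $67\,\mathcal E_T\le\varepsilon$.

Eq. (2) also gives $T\delta=\Delta L/\mathcal E_T^2\ge200^2\Delta L/\varepsilon^2$. Under the additional hypothesis, $\Theta_T\le2$. The bound in Eq. (4) is then at most $(136+35\sqrt2)\,\mathcal E_T\le\varepsilon$. □
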